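# How Much Must a Learned Summary Remember? Honest Inference in Binary IV Models with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study honest confidence sets for an overlap-weighted complier effect when the data must be compressed while they are analyzed. The model is a binary monotone instrumental-variable model with a uniform covariate in dimension $d$ and nuisance means of known Hölder smoothness $\beta$. A procedure reads the sample $p$ times in the same order and retains $M$ bits between observations, with $M$ at least polylogarithmic in $n$. We determine the optimal expected diameter up to logarithmic factors, for all $\beta$ and $d$ and for arbitrarily weak known identification strata. The rate depends on the resources only through $pM$, and the lower bound holds at one law with constant nuisance means.

At fixed instrument strength, a polylogarithmic budget permits the root-$n$ rate exactly when $\beta\ge d/2$. Up to logarithms, the root-$n$ rate needs $pM$ of order $n^{d/(2\beta)-1}$ when $d/4\le\beta<d/2$, and the unrestricted minimax rate needs $pM$ of order $n$ when $\beta<d/4$. For $\beta\le1$, the rates extend to unknown densities bounded above and away from zero, provided $\beta>d/4$ or $pM\le n^{4\beta/d}$. The lower bound rests on an information inequality that also strengthens memory lower bounds for uniformity testing.

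## 1 Introduction and Related Literature

### 1.1 The question: what an honest summary must retain

Covariate adjustment usually passes through a summary, such as a set of strata, a fitted score, or the weights of a network. The paper *Honest Adaptation in Binary IV Models*, cited below as [HA], measures the cost of being unsure that a fixed two-cell summary captures the nuisance means. It treats a scalar covariate, smoothness $\beta<1/4$, and instrument strength $\lambda_n$. Honest confidence sets then have optimal diameter of order $\min\{1,n^{-4\beta/(4\beta+1)}/\lambda_n\}$, even at a law where the summary is adequate. Learned summaries are left open.

The attaining procedure of [HA] uses more bins than observations, so it does not appreciably compress the sample. We ask whether a small, well-learned summary could do equally well, and what accuracy each size of summary can support.

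Limiting only the finished summary would not answer this question. An unrestricted learner could compute an optimal interval and write its endpoints into the summary. We therefore limit the learner's working state to $M$ bits and allow it $p$ passes through the data. It sees each observation in full and may update its state by any rule.

### 1.2 A memory–accuracy law and its contribution

Put $s=\beta/d$ and $B=pM$, and define

$$
R_n(B)=n^{-1/2}+n^{-\frac{4s}{4s+1}}+\min\Big\{(n\sqrt B)^{-\frac{2s}{2s+1}},\ (nB)^{-\frac{2s}{4s+1}}\Big\},\qquad
q_n(B)=\min\Big\{1,\frac{R_n(B)}{\lambda_n}\Big\}. \tag{1.1}
$$

The first two terms of $R_n$ form the unrestricted rate. The third is the cost of compression. For uniform covariates and $M\ge C\log^4n$, Theorem 3.1 shows that $q_n(B)$ is the optimal expected diameter up to logarithmic factors. This holds both in the worst case and at the simple reference law of [HA]. At fixed instrument strength there are three consequences.

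1. With a polylogarithmic budget, the optimal rate is $n^{-1/2}+n^{-2s/(2s+1)}$ up to logarithms. The second term is the square of the minimax regression rate. Thus the familiar requirement that nuisances be estimable at rate $n^{-1/4}$ is necessary for root-$n$ inference by *any* such procedure.
2. For $1/4\le s<1/2$, root-$n$ inference becomes possible at a budget of about $n^{1/(2s)-1}$.
3. For $s<1/4$, the rate has an elbow at $B=n^{4s}$ and reaches the unrestricted rate only near $B=n$. With a bounded number of passes, optimal inference needs nearly as many bits as there are observations.

The main difficulty is the lower bound. The evidence against the simple law lies in weak correlations between observations with nearby covariates. A procedure may search for these pairs adaptively and revisit them. Lemma 4.1 bounds the evidence obtainable per bit, accounting for both the weakness and the scarcity of the pairs.

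### 1.3 Relation to existing results

The unrestricted rate for the expected conditional covariance is due to Robins et al. (2008, 2009). Its IV form, the reference law, and the IV-compatible alternatives used here come from [HA]. Our estimator is built from projection U-statistics, as in Laurent (1996) and Li et al. (2011). Randomized approximation of quadratic statistics in small memory goes back to Alon, Matias and Szegedy (1999).

The $n^{-1/4}$ condition is standard in double machine learning (Chernozhukov et al., 2018). Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) prove that first-order rates are optimal when structure such as smoothness is unavailable. Our obstruction holds with both the smoothness and the design known.

The closest lower bounds concern uniformity testing on $k$ points at distance $\varepsilon$. For one pass, Diakonikolas, Gouleakis, Kane and Rao (2019) prove a sample lower bound of order $k/(M\varepsilon^2)$ in general, and $k\log k/(M\varepsilon^4)$ in a restricted parameter range. In our problem $\varepsilon$ is polynomially small, so its exponent determines the rate. Our argument gives the bound $\min\{k/(\varepsilon^2\sqrt B),\,k/(\varepsilon^4B)\}$, up to logarithms, for any number of passes. Szabó, Vuursteen and van Zanten (2023) study nonparametric testing under a different restriction, on communication from separate machines.

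Several ingredients of the lower bound are borrowed. Bounding divergence by a decrease in mutual information follows Hadar, Liu, Polyanskiy and Shayevitz (2019), who build on Liu, Cuff and Verdú (2017). The reduction to one coordinate is a standard direct-sum argument (Barak et al., 2013). The cut-and-paste identity is from Bar-Yossef et al. (2004), and Braverman et al. (2016) combine it with data-processing inequalities. Dinur (2020) uses successive halving to reduce a streaming problem to two-party communication. To our knowledge, the coefficient in Lemma 4.1, the resulting multi-pass testing bound, and the characterization (1.1) are new.

### 1.4 Scope and organization

Smoothness and the identification stratum are known, and every pass reads the data in the same order. Logarithmic factors in the budget are not determined. Section 2 defines the model and the procedures. Section 3 states the results, and Section 4 proves them. Section 5 describes their implications, and Section 6 concludes.

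## 2 Model, Target, and Honest Inference

### 2.1 Observations and instrumental-variable restrictions

The observations $W_i=(Y_i,D_i,Z_i,X_i)$, $1\le i\le n$, are independent with law $P$, and $n\ge3$. The variables $Y,D,Z$ are binary. Except in Proposition 3.2, $X$ is uniform on $[0,1]^d$.

Let $\zeta,\pi,\rho$ be the conditional means of $Z,D,Y$ given $X$, and let $r_{ay|z}(x)=P(D=a,Y=y\mid Z=z,X=x)$. Following [HA], we require

$$
\tfrac14\le\zeta\le\tfrac34,\qquad r_{ay|z}\ge\tfrac1{16},\qquad r_{1y|1}\ge r_{1y|0},\qquad r_{0y|0}\ge r_{0y|1}. \tag{2.1}
$$

By Section 2.1 of [HA], such a law has a potential-outcome representation with a conditionally independent instrument, exclusion, and monotone treatment choice.

### 2.2 Target parameter and identification strength

The target is the overlap-weighted complier effect

$$
\tau=N/\Lambda,\qquad N=E[\operatorname{Cov}(Z,Y\mid X)],\qquad \Lambda=E[\operatorname{Cov}(Z,D\mid X)].
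$$

The inequalities (2.1) give $|\operatorname{Cov}(Z,Y\mid X)|\le\operatorname{Cov}(Z,D\mid X)$, so $|\tau|\le1$. We assume $\lambda_n\le\Lambda\le2\lambda_n$ for a known $\lambda_n\in(0,1/32]$.

### 2.3 The large model and its simple submodel

Fix $\beta>0$, and let $S(x)$ indicate that the first coordinate of $x$ is at least $1/2$. The large model $\mathcal P_{1,n}$ consists of the laws above whose three nuisance means are Hölder smooth on each cell of $S$. Precisely, after the cell is rescaled to the unit cube, all partial derivatives of order at most $\beta_0=\lceil\beta\rceil-1$ are bounded by $2$. Those of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $2$.

The simple model $\mathcal P_{0,n}$ further requires the three means to be functions of $S$. For $d=1$ and $\beta<1/4$, these are the models of [HA].

### 2.4 Memory-limited confidence sets and diameter risk

A **$(p,M)$-procedure** has a state in $\{0,1\}^M$ and a read-only random seed $U$, independent of the data. For each pass $r=1,\dots,p$, and then for $i=1,\dots,n$, it performs

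$$
\text{state}\ \leftarrow\ \Phi_{r,i}(\text{state},W_i,U).
$$

The initial state is fixed, and the maps $\Phi_{r,i}$ are arbitrary measurable maps. The output $C_n$ is a closed subset of $[-1,1]$ determined measurably by the final state and $U$. It may be disconnected or empty, and the empty set has diameter zero.

The procedure is honest if $\Pr_P\{\tau(P)\in C_n\}\ge1-\alpha$ for every $P\in\mathcal P_{1,n}$, where $\alpha\in(0,1/2)$ is fixed. For $\mathcal A\subseteq\mathcal P_{1,n}$, put

$$
L_{n,p,M}(\mathcal A)=\inf_{\text{honest }(p,M)\text{-procedures}}\ \sup_{P\in\mathcal A}E_P[\operatorname{diam}C_n].
$$

Throughout, $\ell=\log n$. Unless stated otherwise, constants $C$ depend only on $\alpha,\beta,d$.

## 3 Main Results

### 3.1 The simple reference law

Write $\sigma_Z=2Z-1$, and likewise $\sigma_D$ and $\sigma_Y$. Put $c_n=6\lambda_n$. Under the reference law $P^*$ of [HA], the eight values of $(Z,D,Y)$ have conditional probabilities $(1+c_n\sigma_Z\sigma_D)/8$ given $X$. All three nuisance means equal $1/2$, while $\Lambda=c_n/4$ and $\tau=0$. In particular, $P^*\in\mathcal P_{0,n}$.

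### 3.2 The optimal diameter under a memory budget

**Theorem 3.1 (Memory, passes, and honest diameter).** *Fix $\alpha\in(0,1/2)$, $\beta>0$, and $d\ge1$. There is a constant $C$ such that the following hold for all $n\ge3$, $0<\lambda_n\le1/32$, $p\ge1$, and $M\ge C\ell^4$, with $B=pM$.*

*(i) Lower bound at the simple law. Every honest $(p,M)$-procedure satisfies*

$$
E_{P^*}[\operatorname{diam}C_n]\ge C^{-1}q_n(B\ell^4).
$$

*(ii) Attainment on the large model. Some honest $(p,M)$-procedure has diameter at most $Cq_n(B/\ell^2)$ for every sample and seed.*

*Consequently,*

$$
C^{-1}q_n(B\ell^4)\le L_{n,p,M}(\{P^*\})\le L_{n,p,M}(\mathcal P_{0,n})\le L_{n,p,M}(\mathcal P_{1,n})\le Cq_n(B/\ell^2). \tag{3.1}
$$

The two ends differ by at most a constant multiple of $\ell^3$. They agree up to constants once the third term of $R_n(B/\ell^2)$ is dominated by the first two.

### 3.3 An unknown covariate density

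**Proposition 3.2.** *Let $\beta\le1$. Enlarge the model by allowing $X$ to have any density with values in a known interval $[f_0,f_1]$, where $0<f_0\le1\le f_1<\infty$. If $M\ge C\ell^{4+1/(2s)}$, some $(p,M)$-procedure is honest over the enlarged model and has diameter at most*

$$
C\min\Big\{1,\frac{R_n(B/\ell^2)+(\ell/n)^{2s}}{\lambda_n}\Big\}.
$$

*Here $C$ may also depend on $f_0$ and $f_1$.*

The lower bound of Theorem 3.1 still applies, because the coverage requirement is stronger. The added term is negligible when $s>1/4$. When $s\le1/4$ and $B\le n^{4s}$, it costs only a logarithmic factor.

### 3.4 The underlying testing bound

The next result does not involve the IV model. Let $P_0$ be a law on a standard Borel space divided into $J$ cells of equal probability. Let $\omega$ integrate to zero on each cell and satisfy $|\omega|\le\delta\le1/2$. For $\theta\in\{-1,1\}^J$, let $P_\theta$ have $P_0$-density $1+\theta_j\omega$ on cell $j$. Put $Q_n=2^{-J}\sum_\theta P_\theta^{\otimes n}$.

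**Proposition 3.3.** *For $n\ge3$ and any $(p,M)$-procedure, the laws of the pair (final state, seed) under $P_0^{\otimes n}$ and $Q_n$ have total variation distance at most*

$$
C\delta^2\ell^2\sqrt{B+\ell}\,\Big(\frac nJ+\sqrt{\frac nJ}\Big)+\frac Cn, \tag{3.2}
$$

*where $B=pM$ and $C$ is an absolute constant.*

## 4 Proofs and Attaining Procedure

### 4.1 An information inequality for product partitions

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $I$ for mutual information, with natural logarithms.

**Lemma 4.1.** *Under each of two laws $\mathsf P$ and $\mathsf Q$, let the pairs $(F_j,G_j)$, $1\le j\le K$, be independent. Pair $j$ has law $\mu_j\otimes\mu_j$ under $\mathsf Q$ and law $\{1+u_j(a)u_j(b)\}\mu_j(da)\mu_j(db)$ under $\mathsf P$. Suppose that*

$$
|u_j|\le1,\qquad \int u_j\,d\mu_j=0,\qquad \int u_j^2\,d\mu_j\le v\le\tfrac18,\qquad \mu_j(|u_j|>\kappa)\le\gamma .
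$$

*Let $\Pi=\Pi(F,G)$ take at most $e^H$ values, with every level set of the form $\{F\in\mathcal F\}\cap\{G\in\mathcal G\}$. Then, for an absolute constant $C$,*

$$
\mathrm{KL}(\mathsf P_\Pi\|\mathsf Q_\Pi)\le C(v\kappa^2H+K\gamma).
$$

The coefficient $v\kappa^2$ contains one second moment and one approximate supremum. Replacing it by $\kappa^4$ would ignore that most bins are empty on a short stretch of data.

**Proof.** Mutual information is computed under $\mathsf P$.

*Step 1: reduction to one coordinate.* Under $\mathsf Q$, the vectors $F$ and $G$ remain independent given $\Pi$. Apply the chain rule to $I(F;G)=\mathrm{KL}(\mathsf P\|\mathsf Q)<\infty$. Since divergence from any product law is at least the mutual information,

$$
\mathrm{KL}(\mathsf P_\Pi\|\mathsf Q_\Pi)\le I(F;G)-I(F;G\mid\Pi).
$$

Put $A_j=(F_{<j},G_{>j})$. We have $I(F;G)=\sum_jI(F_j;G_j)$ and

$$
I(F;G\mid\Pi)=\sum_jI(F_j;G\mid\Pi,F_{<j})\ge\sum_jI(F_j;G_j\mid\Pi,A_j).
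$$

Independence of the pairs also gives

$$
\sum_jI(F_j;\Pi\mid G_j,A_j)\le\sum_jI(F_j;\Pi\mid F_{<j},G)=I(F;\Pi\mid G)\le H,
$$

and symmetrically $\sum_jI(G_j;\Pi\mid F_j,A_j)\le H$.

Condition on $A_j$. The law of $(F_j,G_j)$ is unchanged, and this pair, $F_{>j}$, and $G_{<j}$ are independent. Hence the probability that $\Pi=\varpi$ given $(F_j,G_j)=(a,b)$ factors as $f_\varpi(a)g_\varpi(b)$. Drop the index $j$. It suffices to prove, for one pair and any kernel with this factorization, that

$$
I(F;G)-I(F;G\mid\Pi)\le Cv\kappa^2\{I(F;\Pi\mid G)+I(G;\Pi\mid F)\}+C\gamma. \tag{4.1}
$$

*Step 2: a quadratic bound.* Now let $\mathsf P$ and $\mathsf Q$ denote the two laws of the single pair, each followed by this kernel. Put

$$
x=E_{\mathsf Q}[u(F)\mid\Pi],\qquad y=E_{\mathsf Q}[u(G)\mid\Pi].
$$

Under $\mathsf Q$, $F$ and $G$ are independent given $\Pi$. Thus the likelihood ratio of $(F,\Pi)$ is $1+u(F)y$, and that of $(G,\Pi)$ is $1+u(G)x$. By the same conditional independence and the chain rule, the left side of (4.1) equals

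$$
\mathrm{KL}(\mathsf P_{F\Pi}\|\mathsf Q_{F\Pi})+\mathrm{KL}(\mathsf P_{G\Pi}\|\mathsf Q_{G\Pi})-\mathrm{KL}(\mathsf P_\Pi\|\mathsf Q_\Pi).
$$

Since $\mathrm{KL}\le\chi^2$, it is at most

$$
E_{\mathsf Q}[u(F)^2y^2]+E_{\mathsf Q}[u(G)^2x^2]. \tag{4.2}
$$

*Step 3: separating the two weights.* Define unit vectors $\psi_{ab}=(\sqrt{f_\varpi(a)g_\varpi(b)})_\varpi$. Let $\mu_0$ be $\mu$ conditioned on $\{|u|\le1/2\}$. Since $v\le1/8$, we have $\mu_0\le2\mu$. Draw $a,b$ from $\mu$ and $a',b'$ from $\mu_0$, all independently.

For fixed $b$, put $m_\varpi=E_a\psi_{ab}(\varpi)^2$. Because $u$ has mean zero,

$$
x(\varpi)m_\varpi=E_{a,a'}\big[u(a)\{\psi_{ab}(\varpi)^2-\psi_{a'b}(\varpi)^2\}\big].
$$

Also $E_{a,a'}\{\psi_{ab}(\varpi)+\psi_{a'b}(\varpi)\}^2\le6m_\varpi$. Cauchy–Schwarz, followed by summation over $\varpi$, gives

$$
E_{\mathsf Q}[u(G)^2x^2]\le6E\big[u(a)^2u(b)^2\|\psi_{ab}-\psi_{a'b}\|^2\big]. \tag{4.3}
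$$

The factorization implies $\langle\psi_{ab},\psi_{a'b'}\rangle=\langle\psi_{ab'},\psi_{a'b}\rangle$. This yields the cut-and-paste identity $\|\psi_{ab}-\psi_{a'b'}\|=\|\psi_{ab'}-\psi_{a'b}\|$. Two triangle inequalities now give

$$
\|\psi_{ab}-\psi_{a'b}\|\le D_1+2D_2,\qquad D_1=\|\psi_{ab'}-\psi_{a'b'}\|,\quad D_2=\|\psi_{a'b}-\psi_{a'b'}\|.
$$

Here $D_1$ is independent of $b$, $D_2$ is independent of $a$, and $D_1^2,D_2^2\le2$. In each resulting term of (4.3), integrate out the independent weight and truncate the other at $\kappa$. This gives

$$
E_{\mathsf Q}[u(G)^2x^2]\le Cv\kappa^2(ED_1^2+ED_2^2)+C\gamma. \tag{4.4}
$$

The first term of (4.2) has the same bound.

*Step 4: return to information.* If $|u(b')|\le1/2$, the $\mathsf P$-law of $F$ given $G=b'$ dominates both $\mu/2$ and $\mu_0/4$. Let $\bar\psi_{b'}$ be the coordinatewise square root of the $\mathsf P$-law of $\Pi$ given $G=b'$. Divergence dominates the squared distance between square roots of probability vectors. Therefore

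$$
E_{a,a'}D_1^2\le2E_a\|\psi_{ab'}-\bar\psi_{b'}\|^2+2E_{a'}\|\psi_{a'b'}-\bar\psi_{b'}\|^2\le12\,I(F;\Pi\mid G=b').
$$

Averaging over $b'$ gives $ED_1^2\le24\,I(F;\Pi\mid G)$. Likewise $ED_2^2\le24\,I(G;\Pi\mid F)$. With (4.2) and (4.4), this proves (4.1). ∎

### 4.2 Proof of the testing bound

For independent uniform sign vectors $\theta,\theta'$, the usual full-data calculation gives

$$
1+\chi^2(Q_n,P_0^{\otimes n})=E\Big(1+\sum_j\theta_j\theta_j'\int_{\text{cell }j}\omega^2\,dP_0\Big)^n\le\exp\Big(\frac{n^2\delta^4}{2J}\Big). \tag{4.5}
$$

This proves (3.2) when $J>n^4$. Assume $J\le n^4$ and put $t=n/J$. We may also assume $t\delta^2\le1/128$, since otherwise (3.2) is trivial. It suffices to prove the bound for each fixed seed.

*A chain of experiments.* Let observations arrive on $(0,1]$ as a Poisson process of rate $2n$. In experiment $\mathsf H_l$, divide time into $2^l$ equal intervals and give each an independent uniform sign vector. An observation is drawn from $P_\theta$, where $\theta$ is the vector of its interval.

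Run the procedure on the first $n$ arrivals, or on all arrivals if there are fewer. The latter event has probability at most $2/n$. Outside it, $\mathsf H_0$ supplies a sample from $Q_n$.

Choose $L$ with $n^3\le2^L<2n^3$. With probability at least $1-2/n$, no interval of $\mathsf H_L$ contains two arrivals. On that event its observations are independent with law $P_0$. It remains to compare consecutive experiments.

*The two sides.* Fix $l<L$. For each interval of $\mathsf H_l$ and each cell, form one coordinate pair. Its $F$-component is the process of arrivals in that cell during the left half of the interval. Its $G$-component is the corresponding process during the right half. There are $K=2^lJ\le n^7$ independent pairs, and each component has mean count $t_l=t2^{-l}$.

Let $\mu_\pm$ be the laws of a component given its sign, and let $\mu=(\mu_++\mu_-)/2$. The Poisson likelihood formula gives

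$$
\frac{d\mu_\pm}{d\mu}=1\pm u,\qquad u=\tanh\Xi,\qquad \Xi=\sum_{\text{arrivals }W}\operatorname{artanh}\omega(W).
$$

Hence a pair has law $\{1+u(a)u(b)\}\mu(da)\mu(db)$ under $\mathsf H_l$, and law $\mu\otimes\mu$ under $\mathsf H_{l+1}$.

Under either sign, $\Xi$ is a compound Poisson variable with jumps bounded by $2\delta$. Its variance is at most $4t_l\delta^2$. Its mean is at most $3t_l\delta^2$ in absolute value, because $\omega$ is centered on the cell. Since $|u|\le|\Xi|$, Bernstein's inequality verifies the hypotheses of Lemma 4.1 with

$$
v=5t_l\delta^2,\qquad \kappa^2=C\delta^2(t_l\ell+\ell^2),\qquad \gamma=2n^{-12}.
$$

*The partition.* At the right endpoint of each half-interval, record the number of arrivals so far, capped at $n$. Record also the state at that endpoint in each of the $p$ passes. Let $\Pi$ be the entire record. It determines the final state, and we may take $H=C2^l(B+\ell)$.

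A proposed record prescribes the count and states at both ends of every half-interval, because each pass starts where the previous one ended. The record occurs exactly when the data in each half-interval carry its prescribed initial values to its prescribed final values. Each condition involves only one half-interval. Every level set of $\Pi$ is therefore a product set in $(F,G)$.

Lemma 4.1 now bounds the divergence between the laws of the final state in $\mathsf H_l$ and $\mathsf H_{l+1}$ by

$$
C\delta^4(B+\ell)\big(t^22^{-l}\ell+t\ell^2\big)+Cn^{-5}.
$$

Apply Pinsker's inequality and sum over $l<L\le C\ell$. The total is at most

$$
C\delta^2\sqrt{B+\ell}\,\big(t\sqrt\ell+\sqrt t\,\ell^2\big)+C/n.
$$

This proves Proposition 3.3. ∎

### 4.3 The lower bound at the simple law

We use the standard transfer of coverage. Suppose that a finite family in $\mathcal P_{1,n}$ has a common target $\tau_1$. Suppose also that the output laws under its sample mixture and under $P^*$ are within total variation distance $(1-2\alpha)/2$. Under $P^*$, an honest set then contains both $0$ and $\tau_1$ with probability at least $(1-2\alpha)/2$. Thus

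$$
E_{P^*}[\operatorname{diam}C_n]\ge(1-2\alpha)|\tau_1|/2. \tag{4.6}
$$

Below, $\eta>0$ is a sufficiently small constant depending on $\alpha,\beta,d$.

*The parametric term.* Take conditional probabilities

$$
(1+c_n\sigma_Z\sigma_D+v_0\sigma_Z\sigma_Y)/8,\qquad v_0=\eta\min\{c_n,n^{-1/2}\}.
$$

The nuisance means remain $1/2$, and $\Lambda=c_n/4$. The cells $r_{ay|z}$ are at least $5/32$, and the monotonicity differences in (2.1) are $(c_n\pm v_0)/2\ge0$. The target is $v_0/c_n$. The sample divergence from $P^*$ is at most $2nv_0^2\le2\eta^2$. Hence (4.6) gives the lower bound $C^{-1}\min\{1,n^{-1/2}/\lambda_n\}$.

This also proves part (i) for bounded $n$. We may therefore assume that $n$ exceeds any required constant.

*The nonparametric terms.* Divide $[0,1]^d$ into $J=2^{kd}$ dyadic cubes, with $k\ge1$. Fix a nonzero smooth function $\varphi$, supported inside the unit cube, with $|\varphi|\le1$. Let $\varphi_j$ be its rescaling to cube $j$, and put

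$$
h_\theta=\delta_0\sum_j\theta_j\varphi_j,\qquad \delta_0^2=\eta\min\{c_n,J^{-2s}\}.
$$

As in [HA], take conditional probabilities $\{1+c_n\sigma_Z\sigma_D+h_\theta(X)(\sigma_Z+\sigma_Y)\}/8$.

Then $\zeta=\rho=(1+h_\theta)/2$ and $\pi=1/2$. The smoothness, overlap and interiority restrictions hold for small $\eta$. The monotonicity differences are $(c_n\pm h_\theta^2)/\{2(1-h_\theta^2)\}\ge0$. Finally,

$$
\Lambda=c_n/4,\qquad \tau=-\frac{\delta_0^2}{c_n}\int\varphi^2 .
$$

These laws belong to $\mathcal P_{1,n}$. They have the form of Section 3.4 with $P_0=P^*$, $\delta=3\delta_0$, and

$$
\omega=\delta_0\varphi_j(X)\,\frac{\sigma_Z+\sigma_Y}{1+c_n\sigma_Z\sigma_D}\quad\text{on cube }j.
$$

First choose the smallest admissible $J\ge n^{2/(4s+1)}$. By (4.5), the distance is at most $C\eta$. Then (4.6) gives the lower bound $C^{-1}\min\{1,n^{-4s/(4s+1)}/\lambda_n\}$.

Next put $\bar B=B\ell^4$ and choose the smallest admissible

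$$
J\ge\max\big\{(n\sqrt{\bar B})^{1/(2s+1)},\ (n\bar B)^{1/(4s+1)}\big\}.
$$

Then $J^{-2s}\sqrt{\bar B}\,(n/J+\sqrt{n/J})\le2$. Since $B\ge\ell$, Proposition 3.3 bounds the distance by $C\eta+C/n$. Thus (4.6) gives $C^{-1}\min\{1,J^{-2s}/\lambda_n\}$, and $J^{-2s}$ has the order of the third term of $R_n(\bar B)$. The largest of the three lower bounds proves Theorem 3.1(i). ∎

### 4.4 The upper bound on the large model

For $V_\pm=(\sigma_Z\pm\sigma_Y)/2$, put $h_\pm=E[V_\pm\mid X]$. Then

$$
4N=E[\sigma_Z\sigma_Y]-\|h_+\|_2^2+\|h_-\|_2^2,
$$

and the same identity holds for $\Lambda$ with $D$ in place of $Y$. One counter estimates the first term at rate $n^{-1/2}$. It remains to estimate $\|h\|_2^2$ for four regressions $h=E[V\mid X]$, where $|V|\le1$ and $h$ is cellwise Hölder.

Set

$$
w=\lfloor M/(C_1\ell^2)\rfloor,\qquad p'=\min(p,n),\qquad B'=p'w,\qquad R=R_n(B'),
$$

where $C_1$ is chosen in Step 3. We use only $p'$ passes. We have $R\le CR_n(B/\ell^2)$, because $R_n$ changes by at most a factor of two beyond budget $n$. The assumption on $M$ makes $w$ at least any required constant multiple of $\ell^2$.

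*Step 1: decomposition by resolution.* Let $\mathcal V_k$ consist of functions that are polynomials of degree at most $\beta_0$ on each dyadic cube of side $2^{-k}$. For $k\ge1$ and $J=2^{kd}$, the space $\mathcal V_{k+1}\ominus\mathcal V_k$ has an orthonormal basis of functions $\sqrt J\,\phi_j$ (Alpert, 1993). Here $\phi$ ranges over a fixed finite set of bounded functions, and $\phi_j$ is its rescaling to cube $j$. Treat an orthonormal basis of $\mathcal V_1$ as the level $J=1$.

Parseval's identity writes $\|h\|_2^2$ as the sum, over levels and choices of $\phi$, of

$$
\mathcal E_J=\frac1J\sum_{j=1}^Jm_j^2,\qquad m_j=E[V\phi_j(X)\mid X\in\text{cube }j].
$$

Orthogonality to polynomials and Taylor's theorem give $|m_j|\le CJ^{-s}$.

Stop at the smallest level $J_*$ with $J_*^{-2s}\le R$. The omitted sum is at most $CR$, and

$$
J_*\le CR^{-1/(2s)}\le Cn^2.
$$

Let $T_i$ be $V_i\phi_j(X_i)$, for the cube $j$ containing $X_i$, rounded to a multiple of $1/n$. All retained levels satisfy $J^{-s}\ge C^{-1}n^{-1/4}$. Rounding therefore preserves the bound on $m_j$ and changes the retained sum by at most $C/n$. From now on, $m_j$ and $\mathcal E_J$ refer to the rounded variables.

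*Step 2: an estimator at one level.* Cut the sample into $g_*=\lfloor n/\nu\rfloor$ consecutive segments of length

$$
\nu=\min\{n,\lceil2J^{1+2s}\rceil\},
$$

discarding any remainder. For segment $g$ and cube $j$, define

$$
e_{gj}=\frac{J}{\nu(\nu-1)}\sum_{\substack{i\ne i'\text{ in segment }g\\X_i,X_{i'}\in\text{cube }j}}T_iT_{i'} .
$$

Then $Ee_{gj}=m_j^2/J$. The variance formula for a U-statistic of order two gives

$$
Ee_{gj}^2\le C\Big(J^{-2-4s}+\frac{J^{-1-2s}}{\nu}+\frac1{\nu^2}\Big),\qquad
\operatorname{Var}\sum_je_{gj}\le C\Big(\frac{J^{-2s}}\nu+\frac J{\nu^2}\Big).
$$

Since $\nu\le3J^{1+2s}$, these simplify to

$$
Ee_{gj}^2\le C/\nu^2,\qquad \operatorname{Var}\sum_je_{gj}\le CJ/\nu^2. \tag{4.7}
$$

Use the seed to draw independent Bernoulli indicators $\xi_{rgj}$, indexed by pass, segment and cube, with success probability $p_0=\min\{1,w/\min(J,n)\}$. Set

$$
\widehat{\mathcal E}_J=\frac1{g_*p'p_0}\sum_{r,g,j}\xi_{rgj}e_{gj}. \tag{4.8}
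$$

Given the data, its mean is $g_*^{-1}\sum_{g,j}e_{gj}$, and its variance is at most $(g_*^2p'p_0)^{-1}\sum_{g,j}e_{gj}^2$. Hence it is unbiased for $\mathcal E_J$. By (4.7), independence of the segments, and $g_*\nu\ge n/2$,

$$
\operatorname{Var}\widehat{\mathcal E}_J\le C\Big(1+\frac1{p'p_0}\Big)\frac J{n\nu}
\le C\Big(1+\frac{\min(J,n)}{B'}\Big)\Big(\frac J{n^2}+\frac{J^{-2s}}n\Big). \tag{4.9}
$$

*Step 3: memory.* In each pass and segment, keep a table of the selected cubes encountered so far and their running sums of $T_i$. When an observation falls in a selected cube, add $2T_i$ times the running sum to an accumulator, and then update that sum. Clear the table at the end of the segment. At the end of the last pass, the accumulator equals (4.8) up to a known factor.

Each table entry and each accumulator needs $O(\ell)$ bits. Given the data, the number of entries in a table is binomial with mean at most $w$. It exceeds $2w$ with probability at most $e^{-w/3}$. At most $C\ell n^2$ tables are used in the whole run, so the probability of any overflow is at most $\alpha/2$. On overflow, return arbitrary estimates.

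Only $O(\ell)$ tables are active at one time. The total memory is therefore at most $C_1w\ell^2\le M$ for a suitable $C_1$.

*Step 4: summing the errors.* Put $\chi(J)=\min\{J/n,\sqrt{J/n}\}/\sqrt{B'}$. By (4.9), the standard deviation at level $J$ is at most

$$
C\Big\{\frac{\sqrt J}n+\frac{J^{-s}}{\sqrt n}+\chi(J)+\frac{J^{1/2-s}}{\sqrt{nB'}}\Big\}. \tag{4.10}
$$

The definition of $R$ and the bound $J_*\le CR^{-1/(2s)}$ give $\sqrt{J_*}/n\le CR$ and $\chi(J_*)\le CR$. The first three terms of (4.10) therefore sum geometrically to at most $CR$.

If $s\ge1/2$, the fourth terms sum to at most $C\ell/\sqrt{nB'}\le Cn^{-1/2}$. If $s<1/2$, they sum to at most

$$
C\Big(J_*^{-2s}\,\frac{J_*}{nB'}\Big)^{1/2}\le CR,
$$

because $J_*/(nB')\le\max\{\chi(J_*),\chi(J_*)^2\}$ and $R\le3$.

By Markov's inequality and the overflow bound, the resulting estimates satisfy

$$
\max\{|\widehat N-N|,\ |\widehat\Lambda-\Lambda|\}\le C_2R
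$$

with probability at least $1-\alpha$. Put $\widetilde\Lambda=\max(\widehat\Lambda,\lambda_n)$. On this event $|\widehat N-\tau\widetilde\Lambda|\le2C_2R$. Consequently

$$
C_n=\big\{t\in[-1,1]:|t-\widehat N/\widetilde\Lambda|\le2C_2R/\lambda_n\big\} \tag{4.11}
$$

is honest and has diameter at most $\min\{2,4C_2R/\lambda_n\}$. This proves Theorem 3.1(ii). ∎

The construction does not need a long seed. The variance calculation uses only pairwise independence of the indicators. Under $k$-wise independence with $k\le w/2$, the $k$th factorial moment bounds the overflow probability of a table by $(2/3)^k$. We may thus take $k=\lceil C\ell\rceil$ and round $p_0$ down to a power of two. A random polynomial over a binary field then generates the indicators from $O(\ell^2)$ bits, which fit within the memory budget.

### 4.5 The unknown-density procedure

We prove Proposition 3.2 by replacing the quantities $e_{gj}$ while preserving (4.7). Let $V$ be $D$ or $Y$. For a dyadic cube $Q$, put $\gamma_Q=\operatorname{Cov}(Z,V\mid X\in Q)$. At a level with $J$ cubes, put

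$$
\mathcal M_J=\sum_QP(X\in Q)\gamma_Q .
$$

Since $\beta\le1$, the nuisance means vary by at most $CJ^{-s}$ on each cube. The law of total covariance shows that $\mathcal M_J$ differs from $E[\operatorname{Cov}(Z,V\mid X)]$ by at most $CJ^{-2s}$.

Let $J_0$ be the smallest level above $1$ with $J_0^{2s}\ge\ell$, and let $C_3$ be a large constant. We may assume $n\ge C_3J_0\ell$. Otherwise $n$ is bounded, and reporting $[-1,1]$ suffices. We estimate $\mathcal M_{J_0}$ and the differences $\mathcal M_J-\mathcal M_{2^dJ}$ for

$$
J_0\le J\le\min\{J_*,\,n/(C_3\ell)\}.
$$

Telescoping leaves a bias of at most $C\{R+(\ell/n)^{2s}\}$.

At level $J$, use segments of length $\nu=\min\{n,\lceil C_3J^{1+2s}\rceil\}\ge C_3J\ell$. By the lower bound on the density, a given cube at this level or the next contains fewer than two observations of a segment with probability at most $n^{-4}$.

Within a segment, let $n_Q$ be the number of observations in $Q$. Let $\Gamma_Q$ be $n_Q$ times their unbiased sample covariance of $(Z,V)$, with $\Gamma_Q=0$ if $n_Q<2$. Writing $Q'$ for the $2^d$ children of $Q$, define

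$$
e_Q=\frac1\nu\Big(\Gamma_Q-\sum_{Q'}\Gamma_{Q'}\Big).
$$

The analysis-of-covariance identity gives

$$
\nu e_Q=\sum_{Q'}n_{Q'}(\bar Z_{Q'}-\bar Z_Q)(\bar V_{Q'}-\bar V_Q)+O(1),
$$

where bars denote sample means and empty children are omitted. Bound each product by the sum of the two squares. Replacing the parent sample means by the parent population means can only increase the resulting sums of squares. Given the counts, the child means have fourth central moments $O(n_{Q'}^{-2})$. Therefore

$$
E(\nu e_Q)^2\le C(1+J^{-4s}En_Q^2)\le C,
$$

using the upper bound on the density. This is the first bound of (4.7).

For the second, condition on the level-$J$ cube containing each observation. The $e_Q$ are then independent, so their expected conditional variances sum to at most $CJ/\nu^2$. Their conditional means are $(n_Q\Delta_Q+\epsilon_Q)/\nu$, where

$$
\Delta_Q=\gamma_Q-\sum_{Q'}P(X\in Q'\mid X\in Q)\gamma_{Q'}=O(J^{-2s}).
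$$

The remainder $\epsilon_Q$ comes only from cubes containing exactly one observation, and $E\epsilon_Q^2\le Cn^{-4}$.

Now $\sum_Qn_Q\Delta_Q/\nu$ is an average of independent terms. Its mean is $\mathcal M_J-\mathcal M_{2^dJ}$, and its variance is at most $CJ^{-4s}/\nu\le CJ/\nu^2$. Thus (4.7) holds. The estimator (4.8) satisfies (4.9) and has bias at most $Cn^{-2}$.

At the base level, use $\sum_Q\Gamma_Q/n$ on the whole sample. The same conditioning gives mean squared error $O(1/n)$, since the conditional variance of $\Gamma_Q$ is $O(n_Q)$.

The base level needs $O(J_0\ell)=O(\ell^{1+1/(2s)})$ bits. Every other table entry holds a cube index and boundedly many counters, so it needs $O(\ell)$ bits. At the end of a segment, round each selected $e_Q$ to a multiple of $n^{-5}$ before accumulating it, which changes (4.8) by at most $n^{-2}$. Steps 3 and 4 of Section 4.4 now apply, with the remaining bias added to the radius in (4.11). ∎

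## 5 Implications and Finite-Sample Limitations

### 5.1 Contraction regimes

Let $B=n^{b+o(1)}$ with $b\ge0$, keeping the assumption on $M$ in Theorem 3.1. Then $R_n(B)=n^{-e(b)+o(1)}$, with the following exponents.

| Smoothness | Budget | Exponent $e(b)$ |
|---|---|---|
| $s\ge1/2$ | $b\ge0$ | $1/2$ |
| $1/4\le s<1/2$ | $b\le1/(2s)-1$ | $s(2+b)/(2s+1)$ |
| | $b\ge1/(2s)-1$ | $1/2$ |
| $s<1/4$ | $b\le4s$ | $s(2+b)/(2s+1)$ |
| | $4s\le b\le1$ | $2s(1+b)/(4s+1)$ |
| | $b\ge1$ | $4s/(4s+1)$ |

When $\lambda_n\asymp n^{-a}$, the optimal expected diameter tends to zero if $a<e(b)$. If $a>e(b)$, every honest procedure within the budget has expected diameter bounded away from zero at $P^*$.

The elbow at $b=4s$ occurs where the finest useful partition has about $n$ cubes. Below it, the attaining procedure averages many observations in each of a few cubes. Above it, the procedure stores individual observations and waits for close neighbors.

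In the example $d=1$, $\beta=1/8$ of [HA], the exponent is $1/5$ at $b=0$, $1/4$ at $b=1/2$, and $1/3$ at $b=1$. The simple-model oracle of [HA] has exponent $1/2$ and needs only a fixed table of counts.

### 5.2 Learned summaries and uniformity testing

Suppose a $(p,M)$-procedure learns a summary $\widehat S$ with $K$ cells, and inference then uses its final state and the counts of $(Y,D,Z,\widehat S(X))$. The combined method makes $p+1$ passes with $M+O(K\ell)$ bits. Theorem 3.1(i) therefore applies, however $\widehat S$ is chosen. It also applies to fitted nuisance models, provided their parameters, optimizer state and stored mini-batches are counted as memory and training follows the fixed order.

For uniformity testing, apply Proposition 3.3 to the uniform law on $k=2J$ points, with $\omega=\pm2\varepsilon$ on each pair and $\varepsilon\le1/4$. Every alternative is at total variation distance $\varepsilon$ from uniform. If $B\ge\ell$ and $n$ exceeds an absolute constant, a $(p,M)$-test with both error probabilities at most $1/3$ must satisfy

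$$
n\ell^4\ge C^{-1}\min\Big\{\frac{k}{\varepsilon^2\sqrt B},\ \frac{k}{\varepsilon^4B}\Big\}.
$$

### 5.3 What the rate result does not show

The constants are conservative, so (4.11) may be uninformative at ordinary sample sizes. The lower bound does not cover random access to the data or reshuffling between passes, because its proof needs the same time intervals in every pass. For an unknown density with $s<1/4$ and $B$ polynomially larger than $n^{4s}$, our two bounds do not match.

## 6 Discussion and Conclusion

Uncertainty about a dimension reduction has a cost in memory as well as in diameter. In the uniform-design model, (1.1) gives the exchange rate between the two, up to logarithms. An additional pass is worth about as much as an additional copy of the memory. The cost is already present at a law with constant nuisance means, where an honest procedure still has to rule out fine-scale confounding.

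The result also separates the two classical smoothness thresholds. With unlimited storage, root-$n$ inference is possible for $\beta\ge d/4$. With a polylogarithmic budget, it is possible exactly for $\beta\ge d/2$. Any method that improves polynomially on first-order rates between these thresholds must use polynomially many bits or passes.

## References

[HA] *Honest Adaptation in Binary IV Models.* Manuscript, cited by its running title.

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58.

Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barak, B., Braverman, M., Chen, X. and Rao, A. (2013). How to compress interactive communication. *SIAM J. Comput.* 42.

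Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Diakonikolas, I., Gouleakis, T., Kane, D. M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *COLT*.

Dinur, I. (2020). On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

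Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

Li, L., Tchetgen Tchetgen, E., van der Vaart, A. and Robins, J. (2011). Higher order inference on a treatment effect under low regularity conditions. *Statist. Probab. Lett.* 81.

Liu, J., Cuff, P. and Verdú, S. (2017). Secret key generation with limited interaction. *IEEE Trans. Inform. Theory* 63.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.
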